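# Sparse Kernel Logistic Regression in low-noise logistic models: a sharp accuracy limit for convex margin losses and a formulation attaining it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consolo, Manno and Amaldi recently made kernel logistic regression (KLR) sparse by shifting its loss, and observed no loss of accuracy. We determine how far any nonincreasing convex margin loss with quadratic regularization can take this trade-off, when the data follow the logistic model and the Bayes error $R$ is small. The answer is an explicit function $\Pi(s)>1$, asymptotic to $\log(1/s)/\log\log(1/s)$ as $s\to0$. We construct planar models on which, for the linear kernel and large samples, every such formulation selecting at most a fraction $s$ of the data has error at least $(\Pi(s)-\varepsilon)R$, whereas the error of dense KLR tends to $R$. The bound extends to the Gaussian kernel for distributions depending on the sample size. Conversely, a convex formulation asymptotically attains the factor $\Pi(s)+\varepsilon$ for linear, polynomial and Gaussian kernels, given a boundedly supported input density, balanced classes and small $R$. For the method of Consolo et al., with a fixed tolerance and the linear kernel, the worst-case factor is unbounded at every sparsity level.

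## 1. Introduction

Kernel Logistic Regression (KLR) models the log-odds of a binary label as an affine function in a feature space. When the model is correct, suitably regularized KLR approaches the Bayes error. Its drawback is that every training point appears in the trained classifier.

A natural remedy is to modify the loss so that easy data points receive no weight. Training remains convex, and can be carried out by dual decomposition methods such as the one in [2]. This is the route taken by Consolo, Manno and Amaldi [1]. Their method, S-KLR, retains on average 42% of the points of 12 benchmark datasets with no loss in average accuracy. They leave open a theoretical account of the sparsity it achieves.

In this work, we ask how much accuracy must be given up to retain only a fraction $s$ of the data. We study the case most favorable to KLR, in which the logistic model is correct, and we prove three results about an explicit factor $\Pi(s)$.

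- **A lower bound for all losses.** On certain planar models, with the linear kernel and large samples, no nonincreasing convex margin loss with quadratic regularization improves on $\Pi(s)$ times the Bayes error by more than an arbitrarily small amount. The loss and the hyperparameters may be chosen with knowledge of both the distribution and the sample. A version for the Gaussian kernel holds with a distribution that depends on the sample size.
- **A matching formulation.** A shifted and truncated loss asymptotically attains $\Pi(s)$, up to an arbitrarily small amount, on all regular models (Section 2.1) with balanced classes and small Bayes error.
- **A gap for S-KLR.** With a fixed tolerance, the linear kernel and large samples, S-KLR has no finite worst-case factor for any $s<1$, however it is tuned.

The worst-case factor of [1] can therefore be improved from infinity to $\Pi(s)$, and no further by changing the convex loss.

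Section 2 sets out the formulations and reviews earlier work. Section 3 presents the lower bound, Section 4 the matching formulation, and Section 5 the result on S-KLR. Section 6 concludes. The proofs are in Appendices A to C.

## 2. Binary KLR and previous work on sparsity and accuracy

### 2.1. Logistic models and training formulations

Let $\sigma(t)=1/(1+e^{-t})$, and let $\varphi$ be the feature map of a continuous kernel. The data $(x_i,y_i)$, $i=1,\dots,N$, are independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$, where
$$P(Y=y\mid X=x)=\sigma(yf^*(x)),\qquad f^*=w^*\cdot\varphi-b^*.$$
We call this model *regular* if $X$ has a density with bounded support and all functions $w\cdot\varphi$ are real analytic on $\mathbb R^p$. The second condition holds for linear, polynomial and Gaussian kernels. The model is *balanced* if $P(Y=1)=1/2$.

We write $\operatorname{err}(f)=P(Y\ne\operatorname{sign}f(X))$, with $\operatorname{sign}0=1$, and $R=\operatorname{err}(f^*)$. For $f=w\cdot\varphi-b$, the margins are $V_i=y_if(x_i)$. We consider all formulations
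$$\min_{w,b}\ \tfrac12\|w\|^2+\Phi(V_1,\dots,V_N),\tag{1}$$
where $\Phi:\mathbb R^N\to\mathbb R$ is convex, symmetric, and nonincreasing in each argument. They include $\Phi=C\sum_i\ell(V_i)$ for every nonincreasing convex loss $\ell$ and every $C>0$.

**Observation 1.** Every solution of (1) has dual variables $\alpha\in-\partial\Phi(V)$ with
$$w=\sum_i\alpha_iy_i\varphi(x_i),\quad \sum_i\alpha_iy_i=0,\quad \alpha\ge0,\quad V_i<V_j\Rightarrow\alpha_i\ge\alpha_j.\tag{2}$$

The equalities are the optimality conditions, and $\alpha\ge0$ because $\Phi$ is nonincreasing. Swapping $V_i$ and $V_j$ leaves $\Phi$ unchanged, so the subgradient inequality gives $(\alpha_i-\alpha_j)(V_i-V_j)\le0$.

We call any pair $(f,\alpha)$ satisfying (2) a *monotone solution*. Its *selected* points are those with $\alpha_i>0$.

S-KLR uses the loss $\log(1+e^{\lambda-v})$ with $\lambda\ge0$, and adds the bounds $\gamma\le\alpha_i\le C-\gamma$ to the dual. In [1], $\gamma=10^{-5}$ and $C\ge10^{-4}$. Its optimality conditions are (2) and
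$$\alpha_i=\text{the projection of }C\sigma(\lambda-V_i)\text{ onto }[\gamma,C-\gamma].\tag{3}$$
S-KLR selects only the points with $\alpha_i>\gamma$, and predicts with
$$\hat w=\sum_{i:\,\alpha_i>\gamma}\alpha_iy_i\varphi(x_i).\tag{4}$$
Because of this last step, we treat it separately in Section 5.

### 2.2. Previous work

The shifted logistic loss also appears, up to scaling, as the coherence function of [3]. Steinwart [4, 5] related the limiting fraction of support vectors to the Bayes error for universal kernels. Bartlett and Tewari [6] showed that sparsity and probability estimation conflict in that setting. These are the closest results on sparsity. They concern classifiers that do converge to the Bayes error, so they do not quantify a cost in accuracy.

Lower bounds on the error of convex losses are known under random label noise [7] and in agnostic settings [8, 9]. From these works we borrow the idea of a few clusters whose gradients pull the classifier in a wrong direction. In their examples the logistic loss fails too. In ours it is consistent, and the failure is caused by sparsity.

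Our formulation uses the average top-$k$ loss of Fan et al. [10], which generalizes the $\nu$-SVM [11]. Their error bound, for the hinge loss, involves an approximation error that need not vanish in a correct logistic model. What is new here is the individual loss and its sharp guarantee.

Import Vector Machines [12] and label-dependent subsampling [13, 14] obtain sparsity by other means, and are outside the scope of our lower bound.

## 3. A lower bound for sparse convex formulations

### 3.1. The price of sparsity

For $s\in(0,1)$, let $W>0$ solve $sWe^{1+W}=1-s$, and define
$$\theta=\max_{u>0}e^{-u}\Big(1-\frac Wu\Big),\qquad c=\min_{m>0}\frac{W+m(e^m-\theta)}{e^m-1},\qquad \Pi(s)=1+\frac Wc.\tag{5}$$
Both extrema are attained, $0<\theta<1$, and $\Pi$ is continuous. The ratio defining $c$ exceeds $m+W/(e^m-1)$ by an amount between $0$ and $1$. As $s\to0$, we thus have $W\sim\log(1/s)$ and $c=\log W+O(1)$, so that
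$$\Pi(s)\sim\frac{\log(1/s)}{\log\log(1/s)}.$$
Table 1 gives some values, together with the shift $\lambda_s=\log((1+W)/\theta)$ used in Section 4.

| $s$ | $W$ | $\theta$ | $\lambda_s$ | $\Pi(s)$ |
|---|---|---|---|---|
| 0.5 | 0.278 | 0.299 | 1.45 | 1.19 |
| 0.1 | 1.101 | 0.064 | 3.48 | 1.51 |
| 0.01 | 2.629 | 0.0076 | 6.17 | 1.99 |

*Table 1: Rounded values of the constants.*

**Proposition 1.** *Let $s\in(0,1)$ and $\varepsilon>0$. For the linear kernel on $\mathbb R^2$, there are balanced regular logistic models with arbitrarily small $R>0$ and the following property. Almost surely, for all large $N$, every monotone solution selecting at most $sN$ points satisfies*
$$\operatorname{err}(f)\ge(\Pi(s)-\varepsilon)R.$$

### 3.2. Why sparsity costs accuracy

The construction has four pairs of opposite clusters, $\pm A$, $\pm B$, $\pm D$ and $\pm E$. The pairs $A$ and $B$ are easy to classify and carry nearly all the mass, with $B$ carrying slightly more than $s$.

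A sparse solution must discard some correctly labeled points of $B$. The geometry ensures that a classifier which is right on $D$ gives $A$ a larger margin than $B$. Such a classifier must then discard *all* correctly labeled points of $A$.

The rare mislabeled points of $A$ keep their weight. In dense KLR the many correctly labeled points balance them. Now nothing does, and they push the decision boundary across $D$. The pair $E$ limits what a loss can gain from a kink at zero.

### 3.3. The Gaussian kernel

For a fixed distribution with a density and small $R$, the Gaussian SVM can be both consistent and sparse [5]. Proposition 1 therefore does not carry over verbatim. However, the same gap occurs at every large sample size.

**Corollary 1.** *Let $s\in(0,1)$ and $\varepsilon>0$, and use the kernel $\exp(-\|x-x'\|^2/2)$. There is $R>0$ such that, for every large $N$, some distribution with linear log-odds and Bayes error $R$, in a dimension depending on $N$, has the following properties with probability at least $1-\varepsilon$.*

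1. *Every monotone solution selecting at most $sN$ points has error at least $(\Pi(s)-\varepsilon)R$.*
2. *Some such solution has error at most $(\Pi(s)+\varepsilon)R$.*
3. *Dense KLR with a suitable $C$ has error at most $(1+\varepsilon)R$.*

## 4. A formulation attaining the bound

Define $\ell_s(v)=\int_v^\infty\psi(t)\,dt$, where
$$\psi(v)=\begin{cases}1,&v<0,\\ \theta,&0\le v\le\lambda_s,\\ \theta e^{\lambda_s-v}=(1+W)e^{-v},&v>\lambda_s.\end{cases}$$
This loss is positive, convex and strictly decreasing. As in S-KLR, its exponential tail is shifted. Sparsity, however, comes from summing only the $k$ largest losses:
$$\min_{w,b}\ \tfrac12\|w\|^2+C\max_{|S|=k}\sum_{i\in S}\ell_s(y_if(x_i)).\tag{6}$$
This is an instance of (1).

**Proposition 2.** *For every $s\in(0,1)$ there is a constant $L_s$ with the following property. Let $s<\nu<1$. Consider a regular logistic model in which $R\le(\nu-s)/L_s$ and each class has probability at least $\nu/2$. Set $k=\lceil\nu N\rceil$ and $C=C_0/N$, with $C_0>0$ fixed. Almost surely, for every sequence $f_N$ of solutions of (6), the fraction of selected points tends to $\nu$, and*
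$$\limsup_{N\to\infty}\operatorname{err}(f_N)\le\Pi(s)R+L_s\frac{\|w^*\|^2}{C_0}.$$

To compare this with Proposition 1, fix a budget $s$ and choose $s'<\nu<s$ with $\Pi(s')<\Pi(s)+\varepsilon/2$. Apply Proposition 2 with $s'$. On every balanced regular model with small enough $R$, and for large enough $C_0$, formulation (6) eventually selects fewer than $sN$ points and has error at most $(\Pi(s)+\varepsilon)R$. Hence $\Pi(s)$ is the exact worst-case factor in the low-noise limit.

## 5. The worst-case behavior of S-KLR

When $\gamma$ is fixed and $N$ grows, a sparse and accurate S-KLR solution in the example below must have margins tending to infinity. On that scale the weights (3) form a step function. The exponential decay that makes KLR consistent is then lost.

**Proposition 3.** *Let $s\in(0,1)$. For the linear kernel on $\mathbb R^2$, there are balanced regular logistic models with arbitrarily small $R>0$ and the following property. Fix any $\gamma>0$. Almost surely, for all large $N$, all $C\ge3\gamma$ and all $\lambda\ge0$, if S-KLR selects at most $sN$ points, then the classifier (4), with any intercept, has error at least*
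$$\frac1{12}\,R\,\frac{\log(1/R)}{\log\log(1/R)}.$$

For example, with a budget of half of the data, the factor of S-KLR on these models tends to infinity as $R\to0$. On the same models, formulation (6) achieves a factor below $1.2$. This is a worst-case statement, and does not contradict the experiments in [1].

## 6. Concluding remarks

In low-noise logistic models, inducing sparsity through a convex margin loss has an exact worst-case cost in accuracy. The cost is positive at every sparsity level but grows slowly: retaining 1% of the data about doubles the error. The shift of [1] alone does not achieve it, while a shift combined with a kink and a truncation does.

Proposition 2 is asymptotic and concerns classification error only. It makes no claim about probability estimates, and the kink makes $\ell_s$ fail to be classification calibrated. Finite-sample rates, and the exact factor when $R$ is comparable to $s$, remain open.

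## Appendix A. Proof of the lower bound

### A.1. Cluster models

Fix $w^*\in\mathbb R^2$ and finitely many points $Z$ with $w^*\cdot Z>0$. Give the centers $\pm Z$ positive masses, of total one, satisfying
$$q_Z:=p_{-Z}=e^{-w^*\cdot Z}p_Z.$$
The *cluster model of radius $\eta$* spreads probability $(p_Z+q_Z)/2$ uniformly over each of the discs of radius $\eta$ about $Z$ and $-Z$. Its log-odds are $f^*(x)=w^*\cdot x$. It is regular and balanced.

As $\eta\to0$, its Bayes error tends to $\sum_Zq_Z$. We say that $f$ *fails* on a disc if $\operatorname{sign}f\ne\operatorname{sign}f^*$ throughout that disc. Each failure at $Z$ or $-Z$ contributes $(p_Z-q_Z)/2+o(1)$ to $\operatorname{err}(f)-R$.

For a center $z$ and a label $y$, the *group* $(z,y)$ consists of the indices $i$ with $y_i=y$ and $\|y_ix_i-z\|\le\zeta$. A training set is *$\zeta$-typical* if the groups partition it and each group has relative frequency within $\zeta$ of $p_z/2$. For fixed small $\zeta$ and small enough $\eta$, the sample is almost surely $\zeta$-typical for all large $N$.

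**Lemma 1.** *Consider $\zeta_n$-typical sets with $\zeta_n\to0$. Suppose their points carry nonnegative weights $\beta_i$, nonincreasing in margins of the form $y_i(w_n\cdot x_i-b_n)+o(\|w_n\|)$, with the remainder uniform in $i$. Assume that $N^{-1}\sum_i\beta_iy_i\to0$, that*
$$w_n/\|w_n\|\to w,\qquad b_n/\|w_n\|\to b\in[-\infty,\infty],$$
*and that the average weight in each group $(z,y)$ has a finite limit $a(z,y)$. Put $a_z=(a(z,1)+a(z,-1))/2$. Then:*

*(i) if $b\ne0$, then $a(z,1)=a(z,-1)$ for all $z$;*

*(ii) if $w\cdot z<w\cdot z'+2|b|$, then $a_z\ge a_{z'}$.*

*Proof.* After division by $\|w_n\|$, the margins in group $(z,y)$ tend uniformly to $w\cdot z-yb$. If $b=0$, (ii) follows by comparing groups with the same label.

If $b>0$, monotonicity gives $a(z,1)\ge a(z,-1)$ for every $z$. Since $\sum_zp_z(a(z,1)-a(z,-1))=0$, (i) follows. Comparing the groups $(z,1)$ and $(z',-1)$ then gives (ii). The case $b<0$ is symmetric. ∎

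### A.2. The construction

Let $u$ and $m$ attain the extrema in (5), put $t=1+W$, and let $M$ be large. Set
$$A=(1,t),\quad B=(1,0),\quad D=(-M^{-2},m),\quad E=(0,u),\quad w^*=(M,1),$$
$$p_B=s+\frac1M,\qquad p_D=\frac{re^m}m,\qquad p_E=\frac ru,\qquad r=\frac{tq_A}{(1+1/M)(e^m-e^{-u})},$$
and choose $p_A$ so that the total mass is one. We have $mq_D=re^{1/M}$ and $mp_D-uq_E=r(e^m-e^{-u})$. Hence
$$up_E<mq_D,\qquad mp_D<uq_E+tq_A.\tag{7}$$

As $M\to\infty$, we have $r\to0$, $p_A\to1-s$, and $q_B/q_A\to se^t/(1-s)=1/W$. Thus $q_A+q_B\sim tq_A/W$, and
$$\frac1r\sum_Zq_Z\ \to\ \frac{e^m-e^{-u}}W+\frac1m+\frac{e^{-u}}u=\frac{e^m-\theta}W+\frac1m=\frac{c(e^m-1)}{mW}.$$
Since $(p_D-q_D)/r\to(e^m-1)/m$, we obtain
$$\frac{p_D-q_D}{\sum_Zq_Z}\ \to\ \frac Wc=\Pi(s)-1.\tag{8}$$

The next lemma allows a small nonlinear term, which is needed for Corollary 1.

**Lemma 2.** *For fixed large $M$ and small enough $\zeta>0$, the following holds on every $\zeta$-typical set. Let $\alpha\ge0$ have at most $sN$ nonzero entries and satisfy $\sum_i\alpha_iy_i=0$. Let $F$ be a bounded function on the discs of radius $\zeta$ such that, for some $b$,*
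$$\Big|F(x)-\Big(\sum_i\alpha_iy_ix_i\cdot x-b\Big)\Big|\le\zeta\sup|F|.$$
*If $\alpha_i$ is nonincreasing in $y_iF(x_i)$, then $F$ fails on one of the discs at $\pm B$, or on both discs at $\pm D$.*

*Proof.* Otherwise, take counterexamples $F_n$ with $\zeta_n\to0$, and put $w_n=\sum_i\alpha_iy_ix_i$. Since $F_n$ changes sign between the discs at $\pm B$, we have
$$0<\sup|F_n|\le O(\|w_n\|)+2\zeta_n\sup|F_n|.$$
So $w_n\ne0$, and the nonlinear term is $o(\|w_n\|)$. Rescale so that $\sum_i\alpha_i=N$, and pass to a subsequence on which Lemma 1 applies to $\alpha$. For some $\kappa\ge0$,
$$\sum_zp_za_z=1,\qquad\sum_zp_za_z\,z=\kappa w.\tag{9}$$
Write $w=(w_1,w_2)$. As $F_n$ fails on neither disc at $\pm B$, and not on both discs at $\pm D$,
$$w_1\ge|b|,\qquad w\cdot D+|b|\ge0.\tag{10}$$

We first show that
$$b\ne0\ \Rightarrow\ a_B=0,\qquad\qquad w_2>0\ \Rightarrow\ a_A=0.\tag{11}$$
Since $p_B>s$, along a subsequence one of the two groups $(B,y)$ has a fraction at least $\delta>0$ of zero weights.

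Suppose $b\ne0$. If that group has the smaller margins of the two, all weights of the other group vanish, and Lemma 1(i) gives $a_B=0$. If it has the larger margins, each of its weights is at most the average weight of the other group. Then Lemma 1(i) gives $a_B\le(1-\delta)a_B$, and again $a_B=0$.

Suppose $w_2>0$, so that $w\cdot A>w\cdot B$. If $b\ne0$, then $a_A\le a_B=0$. If $b=0$, all margins in the groups $(A,\pm1)$ eventually exceed the margin of a point with zero weight. This proves (11).

*Case $w_2>0$.* Here $a_A=0$. By (10), $w\cdot(-A)$ and $w\cdot(-E)$ are negative and $w\cdot(-D)\le|b|$. Lemma 1(ii) gives
$$a_{-A}\ge a_D,\qquad a_{-E}\ge a_D,\qquad a_{-D}\ge a_E.$$
The second coordinate of (9) reads
$$0\le\big(up_Ea_E-mq_Da_{-D}\big)+\big(mp_Da_D-uq_Ea_{-E}-tq_Aa_{-A}\big).$$
By (7), each bracket is negative unless all weights in it vanish. So these five weights vanish. Finally, $w\cdot(-A)<w\cdot(\pm B)$ gives $a_{\pm B}\le a_{-A}=0$. All weights are zero, contradicting (9).

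*Case $w_2\le0$.* Here $w\cdot D<0$, so (10) forces $b\ne0$, and $a_B=0$. Also $w\cdot E\le0$, so Lemma 1(ii) gives $a_D\ge a_{-D}$ and $a_E\ge a_{-E}$.

The vector $h=(t,-1)$ satisfies $h\cdot A=0$, $h\cdot B>0$, $h\cdot D<0$, $h\cdot E<0$ and $h\cdot w>0$. By (9),
$$\kappa\,h\cdot w=-q_Ba_{-B}\,h\cdot B+(p_Da_D-q_Da_{-D})\,h\cdot D+(p_Ea_E-q_Ea_{-E})\,h\cdot E.$$
The left side is nonnegative, and each term on the right is nonpositive. Since $p_Z>q_Z$, we get $\kappa=a_{-B}=a_{\pm D}=a_{\pm E}=0$.

Now (9) gives $p_Aa_A=q_Aa_{-A}>0$. But one of the centers $z=\pm A$ has $w\cdot z\ge0>w\cdot D$, and so $a_z\le a_D=0$. This is a contradiction. ∎

*Proof of Proposition 1.* Take $M$ so large that $\sum_Zq_Z$ is as small as required, the ratio in (8) is within $\varepsilon/2$ of its limit, and $(p_B-q_B)/2>p_D-q_D$. Take $\zeta$ from Lemma 2, and then $\eta$ small. On a $\zeta$-typical sample, Lemma 2 with $F=f$ shows that every monotone solution selecting at most $sN$ points has
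$$\operatorname{err}(f)-R\ge p_D-q_D-o(1)\qquad(\eta\to0).$$
For small $\eta$, this is at least $(\Pi(s)-1-\varepsilon)R$. ∎

### A.3. Extension to the Gaussian kernel

*Proof of Corollary 1.* Take the planar model above for accuracy $\varepsilon/2$, with $R$ small enough for Proposition 2 to apply as described in Section 4. For large $N$, with probability at least $1-\varepsilon/2$, the sample is $\zeta$-typical and assertions 2 and 3 hold for the linear kernel with $\varepsilon/2$. Assertion 3 is the usual consistency of logistic regression.

Replace each input $x$ by $\tilde x=(\delta x,\delta^{3/2}e_J)$, where $e_1,\dots,e_n$ are coordinate vectors and $J$ is independent and uniform on $\{1,\dots,n\}$. The log-odds remain linear and $R$ is unchanged. The training indices $J_i$ are distinct with probability at least $1-N^2/n$. A test point repeats one of them with probability at most $N/n$. Choose $n$ so that $N^2/n\le\varepsilon R/4$.

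Let $\tau=1-e^{-\delta^3}$. At a test point with a new index, a monotone solution takes the value
$$F(x)=e^{-\delta^3}\sum_i\alpha_iy_ie^{-\delta^2\|x_i-x\|^2/2}-b.$$
Its training margins are $y_iF(x_i)+\tau\alpha_i$. Therefore $\alpha_i>\alpha_j$ implies
$$y_jF(x_j)-y_iF(x_i)\ge\tau(\alpha_i-\alpha_j).$$
So $\alpha_i$ is nonincreasing in $y_iF(x_i)$. If some weight is zero, we also get $\sup|F|\ge\tau\max_i\alpha_i/2$. Taylor expansion and $\sum_i\alpha_iy_i=0$ give, for a constant $b'$,
$$F(x)=e^{-\delta^3}\delta^2\sum_i\alpha_iy_ix_i\cdot x-b'+O\big(\delta^4N\max_i\alpha_i\big).$$
The remainder is $O(\delta N)\sup|F|$. For small $\delta$, Lemma 2 applies to the weights $e^{-\delta^3}\delta^2\alpha$ and proves assertion 1.

For assertions 2 and 3, let $C'$ be the parameter used with the linear kernel in (6) or in KLR, and set $C=C'/\delta^2$. Fix the sample and let $\delta\to0$. The vectors $\delta^2\alpha$ lie in $[0,C']^N$, so both the remainder and $\tau\alpha_i$ tend to zero. Also $b'$ is bounded, because both classes occur and the loss is at most that of $f=0$.

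Subdifferentials have closed graphs, so every limit point of $(\delta^2\alpha,b')$ solves the linear problem. As $X$ has a density, the error of $F$ converges to that of the limiting classifier. For (6), a point whose limiting margin exceeds the $k$-th smallest one is eventually not selected. Appendix B shows that the remaining points number $(\nu+o(1))N<sN$. A small enough $\delta$ therefore gives both assertions with the required probability. ∎

## Appendix B. Analysis of the proposed formulation

The core of the proof is a pointwise inequality. For $T\in\mathbb R$, put $\psi_T(v)=\psi(v)\mathbf 1\{v<T\}$.

**Lemma 3.** *Let $T\ge\lambda_s$ and $\kappa=We^{-T}$. For $u\ge0$ and $v\notin\{0,T\}$, the quantity*
$$J=W+(u-v)\big(e^u\psi_T(v)-\psi_T(-v)\big)$$
*satisfies*
$$J\ge(c-\kappa)(e^u-1)\mathbf 1\{v<0\}+\kappa\Big(e^u-\frac1\theta-\frac{e^u\mathbf 1\{v>T\}}{1-s}\Big).\tag{12}$$

*Proof.* There are four cases.

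*If $v<0$,* then $J\ge W+u(e^u-\theta)\ge c(e^u-1)$ by (5). The right side of (12) is $c(e^u-1)+\kappa(1-1/\theta)$, which is smaller.

*If $v>T$,* the inequality $x\le e^{x-1}$ and the definition of $W$ give
$$J\ge-(u-T-W)\ge-e^{u-T-W-1}=-\kappa e^u\frac s{1-s}.$$

*If $\lambda_s\le v<T$,* then $J=H(u-v)$, where $H(x)=W+x((1+W)e^x-1)$. For every real $x$,
$$H(x)-We^x=W(1-e^x+xe^x)+x(e^x-1)\ge0.$$
Hence $J\ge We^{u-v}\ge\kappa e^u$.

*If $0<v<\lambda_s$,* then $J=W+(u-v)(\theta e^u-1)$. When $\theta e^u\ge1$, this is at least $H(u-\lambda_s)\ge\kappa e^u$. Otherwise it is at least $W+u(\theta e^u-1)$, which is nonnegative by (5), while the right side of (12) is negative. ∎

*Proof of Proposition 2.* Let $U=Yf^*(X)$ and $U_i=y_if^*(x_i)$. We work on the event of probability one on which the empirical distributions converge weakly and the frequency of $\{U_i<1\}$ tends to $P(U<1)$.

*Optimality conditions.* Let $T_N$ be the $k$-th smallest margin of $f_N$. The dual variables are $\alpha_i=C\pi_i\psi_i$, where $-\psi_i\in\partial\ell_s(V_i)$, $\pi_i\in[0,1]$ and $\sum_i\pi_i=k$. Moreover, $\pi_i=1$ if $V_i<T_N$, and $\pi_i=0$ if $V_i>T_N$. By (2), for every $g=w'\cdot\varphi-b'$,
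$$\frac1N\sum_i\pi_i\psi_i\,y_ig(x_i)=\frac{w_N\cdot w'}{C_0}.\tag{13}$$

Comparison with $f=0$ bounds $\|w_N\|$, and shows that the average loss is at most $\ell_s(0)$. Both classes have positive limiting frequency, so $b_N$ is bounded too. By weak compactness and equicontinuity, every subsequence has a further subsequence along which $f_N\to f=w\cdot\varphi-b$ uniformly on the support, and $T_N\to T$. It suffices to prove the assertions along these subsequences.

*The limit is not constant.* Suppose $f$ is a positive constant. For large $N$, the negative class has the smallest margins, has $\psi_i=1$, and carries total $\pi$-weight at least $(\nu/2-o(1))N$. The positive class has $\psi_i\le\theta<1$ and total $\pi$-weight at most $(\nu/2+o(1))N$. This contradicts $\sum_i\alpha_iy_i=0$. Negative constants are excluded in the same way.

Suppose $f=0$. Then (13) with $g=f_N$ gives $\|w_N\|\to0$. With $g=f^*$, it gives $N^{-1}\sum_i\pi_i\psi_iU_i\to0$. For large $N$ all $\psi_i$ lie in $[\theta,1]$, so
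$$\pi_i\psi_iU_i\ge\theta\big(\pi_i-\mathbf 1\{U_i<1\}\big)-\max(-U_i,0).$$
Put $u=|f^*(X)|$, so that $R=\mathbb E\,\sigma(-u)$, and let $Q=\log(1/(\theta s))$. We have $P(U<1)\le(1+e)R$. Since $(u-Q)e^{-u}\le e^{-Q-1}$,
$$\mathbb E\max(-U,0)=\mathbb E[u\sigma(-u)]\le QR+e^{-Q-1}<QR+\theta s.$$
It follows that $0>\theta(\nu-s)-(4\theta+Q)R$. This is impossible if $L_s\ge4+Q/\theta$.

*Passing to the limit.* As $f$ is analytic and nonconstant, $V=Yf(X)$ has no atoms. Hence $\operatorname{err}(f_N)\to\operatorname{err}(f)$. The frequencies of $\{V_i<T_N\}$ and $\{V_i\le T_N\}$ both tend to $P(V<T)$, which must equal $\nu$. This proves the assertion on sparsity.

Taking $g=f_N$ in (13) gives $\mathbb E[\psi_T(V)V]\ge0$, so $T>0$. Let $\mu=\max(1,\lambda_s/T)$. Taking $g=f^*-\mu f_N$, and using $w_N\cdot(w^*-\mu w_N)\le\|w^*\|^2/4$, we get
$$\mathbb E[\psi_T(V)(U-\mu V)]\le\Delta:=\frac{\|w^*\|^2}{4C_0}.$$
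Because $\psi$ is constant on $(-\infty,0)$ and on $[0,\lambda_s]$, we have $\psi_T(V)=\psi_{\mu T}(\mu V)$. Replacing $(f,T)$ by $(\mu f,\mu T)$, we may assume that $T\ge\lambda_s$ and $\mu=1$.

*The error bound.* Apply Lemma 3 with $u=|f^*(X)|$ and $v=f(X)\operatorname{sign}f^*(X)$. Given $X$, the pair $(U,V)$ equals $(u,v)$ with probability $\sigma(u)=e^u\sigma(-u)$, and $(-u,-v)$ otherwise. Therefore
$$\mathbb E[\sigma(-u)J]=WR+\mathbb E[\psi_T(V)(U-V)]\le WR+\Delta,$$
$$\mathbb E[\sigma(-u)(e^u-1)\mathbf 1\{v<0\}]=\operatorname{err}(f)-R,\qquad\mathbb E[\sigma(u)\mathbf 1\{v>T\}]\le1-\nu.$$
Multiplying (12) by $\sigma(-u)$ and taking expectations gives
$$WR+\Delta\ge(c-\kappa)(\operatorname{err}(f)-R)+\kappa\Big(\frac{\nu-s}{1-s}-\Big(1+\frac1\theta\Big)R\Big).$$
If $L_s\ge\Pi(s)+1/\theta$, the last bracket is at least $(\Pi(s)-1)R$. Since $W=c(\Pi(s)-1)$, we conclude that
$$(c-\kappa)\big(\operatorname{err}(f)-\Pi(s)R\big)\le\Delta.$$
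Finally, $c\ge\inf_{m>0}(m+We^{-m})\ge\min(1,W)$, whereas $\kappa\le W/(1+W)$. So $c-\kappa$ is bounded below by a positive number depending only on $s$. The result follows for large enough $L_s$. ∎

## Appendix C. Analysis of S-KLR

*Proof of Proposition 3.* For large $M$, put $d=(\log M)/M$ and use the cluster model with
$$A=(2,1),\quad B=(1,0),\quad D=d(-1,1),\quad w^*=(1,M+1).$$
The log-odds at these centers are $M+3$, $1$ and $\log M$. Choose the masses so that
$$q_A=q,\qquad p_B-q_B=3q,\qquad dp_D=q/2,$$
where $q$ makes the total mass one. As $M\to\infty$, we have $p_A\to1$, $\log(1/q)\sim M$, and
$$\sum_Zq_Z\sim\Big(1+\frac3{e-1}\Big)q<3q,\qquad\frac{p_D-q_D}2\sim\frac{qM}{4\log M}.$$
For large $M$ and small radius, a failure on any disc at $\pm A$ or $\pm D$ therefore gives the stated error. It suffices to find $\zeta>0$ such that one of these failures occurs whenever the sample is $\zeta$-typical, $\gamma N\ge1/\zeta$, and at most $sN$ points are selected.

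Suppose there are counterexamples with $\zeta_n\to0$. The returned classifiers are nonconstant, so $\hat w_n\ne0$. Along a subsequence, $\hat w_n/\|\hat w_n\|$ converges to a vector in the cone
$$\mathcal K=\{g:\ g\cdot A\ge0,\ g\cdot D\ge0\}.$$
This cone is generated by $(-1,2)$ and $(1,1)$. Its elements satisfy $g_2\ge|g_1|$ and $g\cdot(1,1)\ge\|g\|/\sqrt5$.

The vector that determines the margins in (3) is
$$w_n=\hat w_n+\gamma\sum_{i:\,\alpha_i=\gamma}y_ix_i.$$
The sum has at least $(1-s)N$ terms. If $M$ is large enough in terms of $s$, their average is within $1/2$ of $A$. For large $n$, each of the two parts of $w_n$ thus has inner product with $A-B=(1,1)$ at least one third of its norm. Since $\gamma N\to\infty$, we get $\|w_n\|\to\infty$, and every limiting direction $w$ satisfies $w\cdot A>w\cdot B$.

Define
$$\beta_i=\frac{\alpha_i-\gamma}{C-2\gamma},\qquad\hat\beta_i=\frac{\alpha_i\mathbf 1\{\alpha_i>\gamma\}}{C-\gamma}.$$
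By (3) and $C\ge3\gamma$,
$$0\le\beta_i\le\hat\beta_i\le1,\qquad\hat\beta_i\le\tfrac32\sigma(\lambda-V_i),\qquad1-\beta_i\le3\sigma(V_i-\lambda).\tag{14}$$
Also $|\sum_i\beta_iy_i|\le|\sum_iy_i|=o(N)$. Pass to a subsequence on which Lemma 1 applies to $\beta$, with limits $a_z$, and on which the corresponding limits $\hat a_z\in[a_z,1]$ for $\hat\beta$ exist. We need two facts.

*(a) If $w\cdot z<0$, then $a_z=1$.* If $b=0$, the margins of both groups $(z,y)$ tend to $-\infty$. As $\lambda\ge0$, (14) gives the claim. If $b\ne0$, the same argument applies to $y=\operatorname{sign}b$, and Lemma 1(i) covers the other label.

*(b) If $\hat a_A>0$, then $a_B=1$.* By (14), for some label $y$ the group $(A,y)$ contains a point with $V_i\le\lambda+O(1)$. Then $V_j-\lambda\to-\infty$ throughout the group $(B,y)$, so $a(B,y)=1$. The other label follows by the same argument if $b=0$, and by Lemma 1(i) otherwise.

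Now consider
$$g=\lim_n\frac{\hat w_n}{(C-\gamma)N}=g_AA+g_BB+g_DD,\qquad g_Z=p_Z\hat a_Z-q_Z\hat a_{-Z}.$$
This vector lies in $\mathcal K$, and we have $g_A\ge-q$ and $dg_D\le q/2$.

If $a_B=1$, then $g_B\ge3q$, and
$$g_2-g_1=-g_A-g_B+2dg_D\le-q<0.$$
If $a_B<1$, then (b) gives $\hat a_A=0$, and (a) gives $w\cdot B\ge0$. Hence $w\cdot A>0$, and (a) gives $\hat a_{-A}=1$. Therefore
$$g_2=g_A+dg_D\le-q/2<0.$$
Both cases contradict $g\in\mathcal K$. ∎
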